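\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Part}{\mathit{Part}}
\newcommand{\Sum}{\mathit{Sum}}
\newcommand{\Nw}{\mathbb{N}_0^{\omega}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LGDDA}{\textbf{LGDDA}}

\title{A Direct Completeness Proof for Graded Distributed Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Lorini and Rozplokhas's logic of graded distributed
belief is sound and complete for its belief base semantics. A single labelled
tree replaces their canonical model and its successive transformations. The same
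tree yields the finite model property and PSPACE-completeness, without filtration
or a tableau calculus. Completeness is proved under a condition on the infinite
grade $\omega$, which holds whenever there are finitely many premises or $\omega$
does not occur. Some condition is necessary: we show that completeness for
arbitrary infinite sets of premises, as originally stated, is false.
\end{abstract}

\section{Introduction}

Belief base semantics for epistemic logic goes back to Lorini
\cite{Lorini18,Lorini20}. A state records the formulas that each agent explicitly
believes, and accessibility between states is computed from these records. The
approach was later applied to distributed belief \cite{HLPRS} and to graded belief
\cite{LS}. Lorini and Rozplokhas \cite{LR} combined the two in the logic \LGDDA,
where explicit beliefs have weights and a group adds up the weights of its
members. Their main results are a complete axiomatization and PSPACE-completeness
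of satisfiability.

Their route from a consistent formula to a belief base model has five stages. They
build a canonical quasi-model, filtrate it, copy its worlds to make distances
additive over groups, adjust the belief bases with fresh atoms, and turn worlds
into states. The complexity bound needs a further model construction, for a
tableau calculus.

In this paper we build one tree and read a belief base model off it. Two
observations make this possible. First, to refute a group's belief we can divide
its grade among the agents \emph{before} choosing the refuting state. The
interaction axiom for groups says precisely that some division works
(Lemma~\ref{lem:exist}). Distances are then additive from the start, so no world
has to be copied. Second, an explicit belief in an unused tautology affects no
distance, and so can serve as a name for a state (Lemma~\ref{lem:model}). We thus
need no fresh atoms, and no filtration to make room for them.

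Our main result, Theorem~\ref{th:main}, is soundness and completeness for all
three semantics of \cite{LR} at once. Completeness requires the premises and the
conclusion to form a \emph{regular} set (Definition~\ref{def:regular}). All finite
sets are regular, and so are all sets in which the grade $\omega$ does not occur.
Theorem~1 of \cite{LR}, which concerns quasi-models, is stated with no such
condition, but in that form it is false (Remark~\ref{rem:false}). If one extra
weight is allowed in quasi-models, our argument proves it for all sets of premises
(Remark~\ref{rem:repair}). For belief base models our theorem goes beyond
\cite{LR}, whose transformations treat one formula at a time.

Section~\ref{sec:framework} recalls the framework. Section~\ref{sec:alt} recalls
quasi-models, introduces the trees and turns them into belief base models.
Section~\ref{sec:ax} proves the main theorem, and Section~\ref{sec:sat} derives
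the finite model property and the complexity result. From the literature we use
only the elementary properties of maximal consistent sets in normal modal logics
\cite[Ch.~4]{BRV} and, for the lower bound, PSPACE-hardness of the modal logic
\textbf{K} \cite{Ladner}.

Several of our ingredients come from earlier work. W\'ang and {\AA}gotnes \cite{WA}
simplified completeness proofs for ungraded distributed knowledge by building a
tree of maximal consistent sets directly, with groups on its edges. We follow them,
with vectors of grades in place of groups. Adjusting accessibility by adding
beliefs about fresh markers is the method of \cite{Lorini20,LS}, and the weights we
give to our markers are those of \cite[Lemma~2]{LR}. The soundness argument and the
verification of (T4) in Lemma~\ref{lem:tree} are also essentially those of
\cite{LR}, and the recursion in Section~\ref{sec:sat} is a semantic counterpart of
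their tableau rule for boxes. Depth-first search of labelled trees is classical
\cite{Ladner,HM}; see \cite{SP} for a general account of how shallow models give
both completeness and space bounds.

\section{Framework}\label{sec:framework}

Apart from Definition~\ref{def:regular}, the notions in this section are those of
\cite{LR}.

\subsection{Notation}

Fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\dots,n\}$ of
agents. A \emph{group} is a non-empty subset of $\Agt$; the letters $I,J$ denote
groups. Let $\Nw=\{0,1,2,\dots\}\cup\{\omega\}$. A sum in $\Nw$ is the supremum of
its finite partial sums, and $\sup\emptyset=0$.

A \emph{vector} is a function $\delta\colon\Agt\to\Nw$, and we write
$\delta(J)=\sum_{i\in J}\delta(i)$. For finite $k$, let $\Part(J,k)$ be the finite
set of vectors with $\delta(J)=k$ and $\delta(i)=\omega$ for all $i\notin J$. These
are the partitions of \cite{LR}, extended by $\omega$ outside $J$. For
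$\delta\in\Part(J,k)$, the value $\delta(I)$ is finite exactly when $I\subseteq J$.

\subsection{Semantics}

The language $\Lang_0$ of explicit belief is given by
\[
\alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \triangle_i^k\alpha
\qquad (p\in\Atm,\ i\in\Agt,\ 1\le k\le\omega).
\]

\begin{definition}
A \emph{state} is a tuple $S=(\B_1,\dots,\B_n,V)$ of belief bases
$\B_i\colon\Lang_0\to\Nw$ and a set $V\subseteq\Atm$. We put $S\models p$ iff
$p\in V$, and $S\models\triangle_i^k\alpha$ iff $\B_i(\alpha)\ge k$, with the usual
Boolean clauses. Agent $i$'s \emph{distance} from $S$ to a state $S'$ is
\[
\rho_i(S,S')=\sum_{\alpha\,:\,S'\not\models\alpha}\B_i(\alpha).
\]
A \emph{multi-agent graded belief model} (MAGBM) is a pair $(S,U)$ of a state and a
set of states.
\end{definition}

\subsection{Language}

The full language $\Lang$ adds operators for graded distributed belief:
\[
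\varphi ::= \alpha \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Box_J^k\varphi
\qquad (\alpha\in\Lang_0,\ 0\le k<\omega).
\]
We put $(S,U)\models\alpha$ iff $S\models\alpha$, treat the connectives as usual,
and put
\[
(S,U)\models\Box_J^k\varphi
\iff (S',U)\models\varphi \text{ for all } S'\in U
\text{ with } \sum_{i\in J}\rho_i(S,S')\le k.
\]
A formula \emph{occurs} in $\Gamma\subseteq\Lang$ if it is a subformula of a member
of $\Gamma$. Subformulas in the scope of a triangle count.

\begin{definition}\label{def:regular}
A set $\Gamma$ is \emph{regular} if, whenever $\triangle_i^\omega\alpha$ occurs in
$\Gamma$, there are only finitely many $k$ such that $\triangle_i^k\alpha$ occurs
in $\Gamma$.
\end{definition}

\section{Alternative semantics}\label{sec:alt}

We first recall the two Kripke-style semantics of \cite{LR}, so that our theorem
can cover them too.

\begin{definition}
Let $M=(W,\D,\rho,\mathcal V)$ consist of a set $W$ of worlds, belief bases
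$\D(i,w)\colon\Lang_0\to\Nw$, distances $\rho(J,w,u)\in\Nw$ and a valuation
$\mathcal V$. The formula $\triangle_i^k\alpha$ holds at $w$ iff
$\D(i,w)(\alpha)\ge k$, and $\Box_J^k\varphi$ holds at $w$ iff $\varphi$ holds at
all $u$ with $\rho(J,w,u)\le k$. We call $M$ a \emph{quasi-notional graded doxastic
model} (QNGDM, or quasi-model) if, whenever $\rho(J,w,u)$ is finite,
\begin{gather}
\rho(J,w,u)\ \ge\ \sum_{i\in J}\ \sum_{\alpha\,:\,(M,u)\not\models\alpha}
\D(i,w)(\alpha), \tag{DOX}\\
\text{some } \delta\in\Part(J,\rho(J,w,u)) \text{ has }
\rho(I,w,u)\le\delta(I) \text{ for all } I\subseteq J. \tag{ADD}
\end{gather}
It is a \emph{notional} one (NGDM) if equality holds in \textup{(DOX)} for all
$J,w,u$.
\end{definition}

Every MAGBM $(S,U)$ can be viewed as a QNGDM with the same true formulas at $S$.
Take $W=U\cup\{S\}$, read bases and valuation off the states, and let
$\rho(J,T,T')$ be $\sum_{i\in J}\rho_i(T,T')$ if $T'\in U$ and $\omega$ otherwise.
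For finite distances, (DOX) is an equality and the numbers $\rho_i(T,T')$,
$i\in J$, witness (ADD). If $S\in U$, this is an NGDM. Hence it suffices to prove
soundness for QNGDMs, and completeness for MAGBMs with $S\in U$.

We now introduce the trees. Given $\Gamma$, let $\Sigma_d$ be the set of formulas
that have an occurrence in $\Gamma$ in the scope of exactly $d$ modal operators
(triangles or boxes). The immediate subformulas of a negation or conjunction in
$\Sigma_d$ lie in $\Sigma_d$, and that of a modal formula in $\Sigma_d$ lies in
$\Sigma_{d+1}$. For a node $w$ at depth $d$ we write $\Sigma_w$ for $\Sigma_d$. For
sets $t,t'$ of formulas, put
\[
b_i(t,\alpha)=\sup\{m : \triangle_i^m\alpha\in t\},
\qquad
c_i(t,t')=\sum_{\alpha\in\Lang_0\setminus t'} b_i(t,\alpha).
\]
Thus $b_i(t,\cdot)$ is the least belief base that $t$ demands of agent $i$, and
$c_i(t,t')$ is the weight of the part of that base which is missing from $t'$.

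\begin{definition}
A \emph{tree for $\Gamma$} is a countable rooted tree with a label
$t_w\subseteq\Sigma_w$ at every node $w$ and a vector $\delta_u$ at every node $u$
other than the root. The label of the root includes $\Gamma$. For every node $w$
and all formulas in $\Sigma_w$ of the forms shown:
\begin{enumerate}
\item[\textup{(T1)}] $\neg\psi\in t_w$ iff $\psi\notin t_w$, and
  $\psi\wedge\chi\in t_w$ iff $\psi,\chi\in t_w$;
\item[\textup{(T2)}] $\triangle_i^k\alpha\in t_w$ iff $b_i(t_w,\alpha)\ge k$;
\item[\textup{(T3)}] $\Box_J^k\psi\in t_w$ iff $\psi\in t_u$ for every child $u$ of
  $w$ with $\delta_u(J)\le k$.
\end{enumerate}
Moreover, for every child $u$ of $w$ and every agent $i$:
\begin{enumerate}
\item[\textup{(T4)}] $c_i(t_w,t_u)\le\delta_u(i)$.
\end{enumerate}
\end{definition}

The vector $\delta_u$ lists the intended distances from the parent of $u$ to $u$.
By (T4), the beliefs demanded by the labels never make a distance too large. To
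obtain a model, we add beliefs that make up the difference.

\begin{lemma}\label{lem:model}
If a regular set $\Gamma$ has a tree, then $\Gamma$ is satisfied by an MAGBM
$(S,U)$ with $S\in U$ that has one state for each node.
\end{lemma}

\begin{proof}
By regularity, for each atom $p$ some formula $\beta=\triangle_1^kp$ does not occur
in $\Gamma$. So infinitely many tautologies $\neg(\beta\wedge\neg\beta)\in\Lang_0$
do not occur in $\Gamma$. Give each node $u$ its own such tautology $\tau_u$, and
define its \emph{marker} by $\mu_u=\neg\triangle_1^1\tau_u$. The formulas $\tau_u$
and $\mu_u$ are all distinct, and none occurs in $\Gamma$.

For a node $w$, define the state $S_w=(\B_1^w,\dots,\B_n^w,\,t_w\cap\Atm)$ by
\begin{align*}
\B_i^w(\tau_w)&=1,\\
\B_i^w(\mu_u)&=
\begin{cases}
\delta_u(i)-c_i(t_w,t_u) & \text{if $u$ is a child of $w$ and $\delta_u(i)<\omega$},\\
\omega & \text{for all other nodes $u$},
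\end{cases}\\
\B_i^w(\alpha)&=b_i(t_w,\alpha)\quad\text{for all remaining $\alpha\in\Lang_0$}.
\end{align*}
The difference is a natural number by (T4). Let $U$ be the set of all the $S_w$.
For $v\ne u$ we have $\B_1^u(\tau_v)=b_1(t_u,\tau_v)=0$, so $\mu_v$ is false at
$S_u$ exactly when $v=u$. In particular, the states are distinct.

On formulas that occur in $\Gamma$, the base $\B_i^w$ agrees with $b_i(t_w,\cdot)$.
Hence (T1) and (T2) give
\begin{equation}\label{eq:zero}
S_w\models\alpha \iff \alpha\in t_w \qquad(\alpha\in\Sigma_w\cap\Lang_0).
\end{equation}
Next we claim that
\begin{equation}\label{eq:dist}
\rho_i(S_w,S_u)=
\begin{cases}
\delta_u(i) & \text{if $u$ is a child of $w$},\\
\omega & \text{otherwise}.
\end{cases}
\end{equation}
If $u$ is not a child of $w$, then $\mu_u$ alone contributes $\omega$. Suppose that
$u$ is a child of $w$. The tautology $\tau_w$ and all markers except $\mu_u$ are
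true at $S_u$. Any other formula of positive weight in $\B_i^w$, apart from
$\mu_u$, lies in $\Sigma_u$, and by \eqref{eq:zero} it is false at $S_u$ iff it is
not in $t_u$. So the distance is $c_i(t_w,t_u)+\B_i^w(\mu_u)=\delta_u(i)$.

Finally, for all $w$ and all $\psi\in\Sigma_w$ we have $(S_w,U)\models\psi$ iff
$\psi\in t_w$, by induction on $\psi$. The base case is \eqref{eq:zero}, and the
Boolean cases are (T1). By \eqref{eq:dist}, $\Box_J^k\chi$ holds at $S_w$ iff
$\chi$ holds at $S_u$ for every child $u$ with $\delta_u(J)\le k$. By the induction
hypothesis and (T3), this means $\Box_J^k\chi\in t_w$. Thus $\Gamma$ holds at the
state of the root.
\end{proof}

\section{Axiomatics}\label{sec:ax}

We use the system of \cite{LR} unchanged.

\begin{definition}
\LGDDA{} extends classical propositional logic by the axiom $\mathbf K$ and the
necessitation rule for every $\Box_J^k$, and by the axioms
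\begin{gather}
\triangle_i^m\alpha\to\triangle_i^k\alpha \qquad (m\ge k),
\tag{$\mathbf{Mon}$}\label{ax:mon}\\
\bigwedge\Omega\ \to\ \Box_J^k
\bigvee_{\substack{\Omega'\subseteq\Omega\\ \Sum(\Omega')\le k}}\
\bigwedge_{\triangle_i^m\alpha\in\Omega\setminus\Omega'}\alpha,
\tag{$\mathbf{Int}_\triangle$}\label{ax:tri}\\
\bigwedge\Psi\ \to\ \Box_J^k
\bigvee_{\delta\in\Part(J,k)}\
\bigwedge_{\substack{\Box_I^m\chi\in\Psi\\ \delta(I)\le m}}\chi.
\tag{$\mathbf{Int}_\Box$}\label{ax:box}
\end{gather}
Here $\Omega$ is a finite set of formulas $\triangle_i^m\alpha$ with $i\in J$, at
most one for each pair $(i,\alpha)$, and $\Sum(\Omega')$ is the sum of the grades
$m$ of the members of $\Omega'$. The set $\Psi$ is a finite set of formulas
$\Box_I^m\chi$ with $I\subseteq J$. We write $\Gamma\vdash\varphi$ if
$\bigwedge\Gamma_0\to\varphi$ is a theorem for some finite
$\Gamma_0\subseteq\Gamma$.
\end{definition}

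For a set $\Phi$ of formulas and a vector $\delta$, let
\[
\Phi^\delta=\{\chi : \Box_I^m\chi\in\Phi \text{ for some $I,m$ with }
\delta(I)\le m\}.
\]
This is what $\Phi$ requires of a state whose distances are given by $\delta$. In
this notation, \eqref{ax:box} reads
$\bigwedge\Psi\to\Box_J^k\bigvee_\delta\bigwedge\Psi^\delta$. The usual existence
lemma of modal logic then provides a successor together with its vector.

\begin{lemma}\label{lem:exist}
If $\Phi$ is maximal consistent and $\Box_J^k\psi\notin\Phi$, then
$\Phi^\delta\cup\{\neg\psi\}$ is consistent for some $\delta\in\Part(J,k)$.
\end{lemma}

\begin{proof}
Otherwise $\Phi^\delta\vdash\psi$ for each of the finitely many
$\delta\in\Part(J,k)$. Each derivation has finitely many premises, and each premise
$\chi$ comes from a formula $\Box_I^m\chi\in\Phi$ with $\delta(I)\le m$, hence with
$I\subseteq J$. Collect these formulas in a finite set $\Psi\subseteq\Phi$. Then
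$\vdash(\bigvee_\delta\bigwedge\Psi^\delta)\to\psi$. By \eqref{ax:box}, $\mathbf K$
and necessitation, $\vdash\bigwedge\Psi\to\Box_J^k\psi$. So $\Box_J^k\psi\in\Phi$,
a contradiction.
\end{proof}

\begin{lemma}\label{lem:tree}
Every consistent regular set $\Gamma$ has a tree. In it, the children of a node $w$
correspond one-to-one to the formulas $\Box_J^k\psi\in\Sigma_w\setminus t_w$, and
the child $u$ for $\Box_J^k\psi$ has $\delta_u\in\Part(J,k)$ and $\psi\notin t_u$.
\end{lemma}

\begin{proof}
We attach a maximal consistent set $\Phi_w$ to each node and put
$t_w=\Phi_w\cap\Sigma_w$. At the root, take any such set that includes $\Gamma$.
Given $w$, create a child $u$ for each $\Box_J^k\psi\in\Sigma_w\setminus t_w$, and
use Lemma~\ref{lem:exist} to choose
\[
\delta_u\in\Part(J,k) \qquad\text{and}\qquad
\Phi_u\supseteq\Phi_w^{\delta_u}\cup\{\neg\psi\}.
\]
The resulting tree is countable, and (T1) holds by maximal consistency. In (T3),
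the forward implication follows from $\Phi_w^{\delta_u}\subseteq\Phi_u$, and the
converse from the choice of children.

In (T2), the forward implication holds by the definition of $b_i$. Conversely, let
$\triangle_i^k\alpha\in\Sigma_w$ and $b_i(t_w,\alpha)\ge k$. Then
$\triangle_i^m\alpha\in t_w$ for some $m\ge k$. This is clear for finite $k$, and
for $k=\omega$ regularity ensures that the supremum is taken over a finite set. Now
\eqref{ax:mon} gives $\triangle_i^k\alpha\in t_w$.

For (T4), suppose that $c_i(t_w,t_u)>\ell$, where $\ell=\delta_u(i)$. Then $\ell$
is finite, and there are distinct $\alpha_1,\dots,\alpha_r\notin t_u$ and a set
\[
\Omega=\{\triangle_i^{m_1}\alpha_1,\dots,\triangle_i^{m_r}\alpha_r\}\subseteq t_w
\quad\text{with}\quad \Sum(\Omega)>\ell.
\]
In the instance of \eqref{ax:tri} for $\Omega$ and $\Box_{\{i\}}^{\ell}$, every
$\Omega'$ is a proper subset of $\Omega$, so every disjunct implies some
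$\alpha_j$. Hence $\Box_{\{i\}}^{\ell}(\alpha_1\vee\dots\vee\alpha_r)\in\Phi_w$.
Since $\Phi_w^{\delta_u}\subseteq\Phi_u$, some $\alpha_j$ belongs to $\Phi_u$. As
$\alpha_j\in\Sigma_u$, it belongs to $t_u$, a contradiction.
\end{proof}

We say that $\Gamma$ \emph{entails} $\varphi$ over a class of models if $\varphi$
holds in every (pointed) model of the class in which all of $\Gamma$ holds.

\begin{theorem}\label{th:main}
If $\Gamma\vdash\varphi$, then $\Gamma$ entails $\varphi$ over QNGDMs, over NGDMs
and over MAGBMs. Conversely, if $\Gamma\cup\{\varphi\}$ is regular (in particular,
if $\Gamma$ is finite) and $\Gamma$ entails $\varphi$ over any one of these
classes, then $\Gamma\vdash\varphi$.
\end{theorem}

\begin{proof}
\textbf{Soundness.} It suffices to consider QNGDMs. The axioms $\mathbf K$ and
\eqref{ax:mon} and the rules are immediate from the truth conditions. For the other
two axioms, suppose that the antecedent holds at $w$ and that $\rho(J,w,u)\le k$.
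We find a disjunct that is true at $u$.

For \eqref{ax:tri}, let $\Omega'$ consist of those $\triangle_i^m\alpha\in\Omega$
with $\alpha$ false at $u$. No pair $(i,\alpha)$ is repeated, so (DOX) gives
$\Sum(\Omega')\le k$. The disjunct for $\Omega'$ holds at $u$.

For \eqref{ax:box}, take the vector given by (ADD) and raise one of its coordinates
in $J$, if necessary, to obtain $\delta\in\Part(J,k)$. If $\Box_I^m\chi\in\Psi$ and
$\delta(I)\le m$, then $\rho(I,w,u)\le m$, so $\chi$ holds at $u$. Thus the
disjunct for $\delta$ holds at $u$.

\textbf{Completeness.} If $\Gamma\nvdash\varphi$, then $\Gamma\cup\{\neg\varphi\}$
is consistent and regular. By Lemmas~\ref{lem:tree} and~\ref{lem:model}, it is
satisfied by an MAGBM $(S,U)$ with $S\in U$. This is a countermodel in all three
classes.
\end{proof}

\begin{remark}\label{rem:false}
Regularity cannot simply be omitted. The set $\{\triangle_1^kp : 1\le k<\omega\}$
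entails $\triangle_1^\omega p$ over all three classes, because the only weight
above all finite ones is $\omega$. No finite subset does so, as a large finite
weight for $p$ shows. By soundness, $\triangle_1^\omega p$ is not derivable from
this set. So Theorem~1 of \cite{LR} fails for unrestricted $\Gamma$, and adding
valid axioms cannot change this.
\end{remark}

\begin{remark}\label{rem:repair}
For QNGDMs alone, Lemma~\ref{lem:model} is not needed, because any tree is already
a QNGDM. Read the valuation off the labels, put $\D(i,w)=b_i(t_w,\cdot)$, and let
$\rho(J,w,u)$ be $\delta_u(J)$ if $u$ is a child of $w$ and $\omega$ otherwise. By
(T1)--(T3), a formula of $\Sigma_w$ holds at $w$ iff it lies in $t_w$. Then (T4)
gives (DOX), and the values of $\delta_u$ on $J$ witness (ADD).

This also shows how to recover the unrestricted statement. Allow the bases of
QNGDMs one extra weight $\infty$, placed above all finite weights and below
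$\omega$, and counted as $\omega$ in sums. The soundness proof is unaffected. Take
the supremum defining $b_i$ in the new order. Then $b_i(t,\alpha)\ge k$ always
implies $\triangle_i^m\alpha\in t$ for some $m\ge k$, which was the only use of
regularity in Lemma~\ref{lem:tree}. So every consistent set has a tree, and over
these models entailment coincides with $\vdash$ for all $\Gamma$ and $\varphi$.
\end{remark}

\section{Satisfiability checking}\label{sec:sat}

By Theorem~\ref{th:main}, a formula $\varphi$ is satisfiable in any one of the
three semantics iff it is consistent. In this section $\Gamma=\{\varphi\}$. The
sets $\Sigma_d$ then have total size at most $|\varphi|$ and are empty for
$d\ge|\varphi|$.

\begin{theorem}
A satisfiable formula with $N$ occurrences of boxes is satisfied by an MAGBM with
at most $2^N$ states, all of whose belief bases have finite support.
\end{theorem}

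\begin{proof}
Let $r_d$ be the number of formulas $\Box_J^k\psi$ in $\Sigma_d$. The tree of
Lemma~\ref{lem:tree} has at most
$1+r_0+r_0r_1+\dots\le\prod_d(1+r_d)\le2^N$ nodes. Apply Lemma~\ref{lem:model}. The
base $\B_i^w$ gives positive weight only to $\tau_w$, to markers and to subformulas
of $\varphi$.
\end{proof}

\begin{theorem}
Satisfiability in \LGDDA{} is PSPACE-complete, even when grades are written in
binary.
\end{theorem}

\begin{proof}
\textbf{Membership.} By downward recursion on $d$, call $t\subseteq\Sigma_d$
\emph{$d$-good} if it satisfies (T1) and (T2) for the formulas of $\Sigma_d$ and,
for each $\Box_J^k\psi\in\Sigma_d\setminus t$, there are $\delta\in\Part(J,k)$ and
a $(d+1)$-good set $t'$ with
\[
\psi\notin t',\qquad t^\delta\subseteq t',\qquad
c_i(t,t')\le\delta(i)\ \text{ for all } i\in J.
\]
Then $\varphi$ is satisfiable iff it belongs to a $0$-good set. Indeed, if
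$\varphi$ is satisfiable, every label at depth $d$ in the finite tree of
Lemma~\ref{lem:tree} is $d$-good, by induction from the leaves. Conversely, start
from a $0$-good set containing $\varphi$ and repeatedly add one witness
$(\delta,t')$ as a child for each missing box. This produces a tree for
$\{\varphi\}$, and Lemma~\ref{lem:model} applies.

To test goodness, run through the missing boxes and the candidates $(\delta,t')$,
reusing space. A call stores two sets of subformulas, one box $\Box_J^k\psi$ and
$|J|$ numbers not exceeding $k$. The non-recursive tests on a candidate take
polynomial time, and the recursion has depth at most $|\varphi|$. So polynomial
space suffices.

\textbf{Hardness.} Satisfiability of unimodal formulas over arbitrary Kripke models
is PSPACE-hard \cite{Ladner}. Translate $\Box$ as $\Box_{\{1\}}^0$. A Kripke model
with relation $R$ becomes a QNGDM if all weights are $0$ and $\rho(J,w,u)$ is $0$
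when $wRu$ and $\omega$ otherwise. A QNGDM becomes a Kripke model if $wRu$ is
defined by $\rho(\{1\},w,u)=0$. Both constructions preserve truth under the
translation, which is therefore a reduction.
\end{proof}

\section{Conclusion}

One tree construction gives completeness of \LGDDA{} for regular sets, the
agreement of its three semantics on such sets, the finite model property and the
PSPACE upper bound. The existence lemma depends on a grade having only finitely
many partitions among the members of a group. This is the step to revisit for the
ordinal-valued variant of the semantics proposed in \cite{LR}.

\end{document}
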